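# Prediction Mechanisms That Incentivize Desirable Actions: Betting Approximates Optimal Contracts for Submodular Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction mechanism is *principal-aligned* if it does not reward agents for making the outcome worse for its organizer. We ask how far such a mechanism can make the outcome better. In our model, $n$ risk-neutral agents with independent private costs take hidden actions, and the expected outcome is a monotone submodular function of these actions. We study a parimutuel pool that accepts sealed bets on success only, and that uses no information about the agents. With subsidy $2B$, every Bayes–Nash equilibrium of the pool attains a constant fraction of the expected outcome of the best bonus contract with budget $B$. This holds even if the contract is written with knowledge of every agent's costs. The fraction we prove is very small, but it is an absolute constant. For a sealed market without short sales, the fraction tends to $1/2$ as the subsidy grows, at a rate independent of $n$, and the price is at least as accurate as any agent's own forecast. The limit $1/2$ is optimal. Mechanisms in which agents cannot lose money may need $\Omega(n)$ times the subsidy.

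## 1.1 Introduction

The people best placed to forecast a project are often the people working on it. A market in which they bet on its success therefore changes how they work. Shi [22], and Shi, Conitzer and Guo [23], determined which scoring rules remove the temptation to sabotage. They also proved that keeping $n$ agents aligned, while guaranteeing each a fixed reporting incentive, takes a subsidy proportional to $n$.

That work points out that a bet on success may also encourage effort. It has no model of the cost of effort, so it cannot say how much [22, footnote 3]. Yet a laboratory that runs a market on whether a prototype will work cares at least as much about the prototype as about the forecast. The laboratory could spend its subsidy on success bonuses instead. To allocate them well, it would need to know who can help, by how much, and at what cost.

This leads to our question. Can an aligned betting mechanism, knowing none of these things, buy nearly as good an outcome as the best bonus scheme?

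There are two reasons for doubt. Speculators who do no work compete for the same stakes as the workers, and bid away the reward for effort. Moreover, bidders have private information about the outcome, so a newcomer may obtain a large stake just when it is worth little. Even a slight loss of this kind would deter an agent whose contribution is small, and the best team may consist entirely of such agents.

We show that the answer is nevertheless yes, up to a constant factor. We assume that actions have diminishing returns, that private types are independent, and that agents choose their actions before any bets are disclosed.

Section 1.3 gives the model and defines the *one-sided pool*, which divides a success prize in proportion to sealed bids. Section 1.4 proves our main result: every equilibrium of the pool is within an absolute constant factor of every bonus contract with half its budget (Theorem 1). The main step shows that, apart from one degenerate case, small stakes are always available at nearly fair prices.

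Section 1.5 treats a sealed market without short sales. This market forecasts accurately and, given a larger subsidy, approaches half the value of the best contract (Theorem 2). We then show that the agents must be able to lose money (Theorem 3). Finally, the factor $1/2$ cannot be improved, and submodularity cannot be weakened to fractional subadditivity (Theorem 4).

## 1.2 Review of Related Works

Ottaviani and Sørensen [19], Chakraborty and Das [3], and Di, Dimitrov and He [5] analyze markets whose traders can influence the outcome. Bacon et al. [1] study scoring rules for a worker who predicts her own performance. Horesh [14] proposed auctioning bonds that pay when a social goal is met, so that their holders will work toward it. The obstacle posed by speculators is the free-rider problem of Grossman and Hart [11]; see also Maug [17]. To our knowledge, this literature contains no worst-case comparison with optimal contracts.

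Our benchmark comes from the theory of moral hazard in teams [13], in the combinatorial form of Dütting, Ezra, Feldman and Kesselheim [6, 7]. The closest result is in [7]. For submodular rewards, it computes a contract all of whose equilibria give a constant fraction of the optimal profit. For binary actions, later work handles budgets [9], improves the constant [10], and lets agents arrive online [8]. These algorithms are given the costs and can query the reward function. Work on teams with private types, such as [18] and [2], designs the mechanism from a known prior.

The pool needs no costs, no reward function and no prior. In exchange, it gives up limited liability, since a bid can be lost. Theorem 3 shows that this is unavoidable even when the prior is known. Our results concern equilibria and do not supply an efficient algorithm.

Proportional division is a classical rule [16, 21]. Its efficiency has been bounded for bidders whose valuations are fixed in advance [15, 24]. Here the bidders themselves create a common value through hidden actions. We borrow the resampling of types used in such bounds [24], the summation behind Vetta's factor $1/2$ [25], and the accounting by square roots of costs in [6, 7]. Our sealed market is a simultaneous version of a market scoring rule [12], with payments for marginal contributions as in [4]. The new technical ingredient is the analysis in Section 1.4.2.

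## 1.3 Principal-Aligned Mechanisms with Costly Actions

### 1.3.1 Review of Multi-Agent Contracts

There are $n\ge2$ agents, with disjoint finite sets of tasks $A_1,\dots,A_n$. Agent $i$ secretly performs a set $S_i\subseteq A_i$. Write $S=\bigcup_iS_i$ and $S_{-i}=S\setminus S_i$. The principal observes only her utility $Y\in[0,1]$, which we call the outcome. Given all types and choices, $Y$ has mean $f(S)$.

We assume that $f$ is monotone and submodular. That is, $f(T\mid S)=f(T\cup S)-f(S)$ is non-negative and does not increase as $S$ grows. Let $f_0=f(\emptyset)$.

**Definition 1.** *An* environment *consists of $f$ and independent random types $\theta_1,\dots,\theta_n$, each with finitely many values. Type $\theta_i$ assigns a cost $c_i(\theta_i,S_i)\in[0,\infty]$ to each $S_i\subseteq A_i$, and assigns cost zero to at least one set. Agents know the environment and their own types. They maximize expected payment minus cost.*

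Costs need not be additive or monotone, and an infinite cost marks an infeasible set. Hence the model includes speculators ($A_i=\emptyset$), private abilities, and private news about one's own part of the project. It also includes sabotage, which is the omission of tasks that would be done by default.

**Definition 2.** *An* informed contract *chooses bonuses $\alpha_i(\theta)\ge0$ after seeing the whole type profile $\theta$, and pays agent $i$ the amount $\alpha_i(\theta)Y$. It also selects a pure or mixed equilibrium $T=\bigcup_iT_i$ of the resulting complete-information game. Its* value *is $V^*=\mathbb E f(T)$. It has* budget $B$ *if $\sum_i\alpha_i(\theta)\le B$ for all $\theta$.*

Each agent could switch to a set of cost zero, so

$$\mathbb E[c_i(\theta_i,T_i)\mid\theta]\le\alpha_i(\theta)\,\mathbb E[f(T)-f(T_{-i})\mid\theta].\tag{1}$$

This is the only property of the contract's equilibrium that we use.

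Let $m_i=f(S)-f(S_{-i})$, and let $T_I=\bigcup_{i\in I}T_i$ for a set $I$ of agents. Monotonicity and submodularity give

$$\sum_im_i\le f(S)-f_0,\qquad m_i\le f(S_i),\tag{2}$$

$$f(T_i\cup S_{-i})\ge f(S)-m_i+f(T_i\mid S),\qquad \sum_{i\in I}f(T_i\mid S)\ge f(T_I)-f(S).\tag{3}$$

### 1.3.2 The One-Sided Pool

**Definition 3.** *In a* sealed mechanism, *all agents simultaneously send messages and choose their tasks. Net payments depend on the messages and on $Y$. The mechanism has* subsidy $B$ *if the total net payment never exceeds $B$. It is* aligned *if, for each fixed profile of messages, every payment is a non-decreasing affine function of $Y$.*

As in [22], alignment is judged with the messages held fixed. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed. Its *value* is $V=\mathbb EY$.

**Definition 4.** *In the* one-sided pool with prize $B$, *each agent submits a bid $b_i\ge0$. Let $P=\sum_ib_i$. Agent $i$ receives the net payment*

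$$\frac{b_i}{P}\,BY-b_i.$$

Here and below, a fraction with denominator zero is read as zero.

The pool is aligned and has subsidy $B$, however many agents join. To relate it to scoring rules, suppose the other bids total $Q>0$ and the agent expects $Y$ to be $q$. Her best expected payment is $\bigl((\sqrt{Bq}-\sqrt Q)_+\bigr)^2$. This is a convex non-decreasing function of the principal's expected utility, which is the form characterized in [22, Theorem 2]. It vanishes when $Q\ge B$. Thus the pool does not guarantee every agent a fixed reporting incentive, and the linear lower bound of [22] does not apply to it.

**Proposition 1.** *The pool has an equilibrium in every environment.*

The proof is in Appendix A.

## 1.4 Desirable Actions in the One-Sided Pool

Dividing all costs, bids and bonuses by $B$, we may take $B=1$ in the proofs. Fix an equilibrium. Call $Z_i=(\theta_i,S_i,b_i)$ the *play* of agent $i$. The plays are independent. Let $Q_i=P-b_i$, and let $U_i(\theta_i)$ be the equilibrium utility of type $\theta_i$. We abbreviate $f(S)$ to $f$ and $f(S_{-i})$ to $f_{-i}$. Statements about plays hold almost surely.

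### 1.4.1 Equilibrium Bids

**Lemma 1.**

1. *$U_i\ge0$, and $\mathbb EP+\sum_i\mathbb EU_i\le V$.*
2. *$\mathbb E[fQ_i/P^2\mid Z_i]\le1$, with equality when $b_i>0$.*
3. *$f=0$ whenever $P=0$, and $\mathbb E[f/P]\le2$.*
4. *$U_i(\theta_i)\le b_i\,\eta_i(Z_i)$, where $\eta_i(Z_i)=\mathbb E[fb_i/P^2\mid Z_i]$.*

*Proof.* An agent can bid zero and choose a set of cost zero. The shares total at most one, and costs are non-negative. This gives part 1.

For $b_i>0$, part 2 is the first-order condition for the bid. For $b_i=0$, no positive bid $x$ is profitable with the same tasks, so $\mathbb E[f/(x+Q_i)\mid Z_i]\le1$. Letting $x\downarrow0$ proves part 2 in this case, and shows that $f=0$ when $P=0$. Adding part 2 for two agents and using $Q_1+Q_2\ge P$ completes part 3.

By part 2, $b_i=\mathbb E[fb_iQ_i/P^2\mid Z_i]$. Subtracting this from the expected prize $\mathbb E[fb_i/P\mid Z_i]$ leaves $b_i\eta_i(Z_i)$, which gives part 4. $\square$

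### 1.4.2 The Price of a Small Stake

Imagine an outsider who adds a bid $t>0$ without affecting anyone's play. Her expected return per unit bid, and her expected share, are

$$R(t)=\mathbb E\frac{f}{P+t},\qquad g(t)=\mathbb E\frac{t}{P+t}.$$

We want to show that $R(t)$ falls only slowly once it is below $1$. The inequality $\mathbb EP\le\mathbb Ef$ does not suffice, because $f$ and $P$ are correlated and $P$ may range over many scales. The idea is that if the outsider loses money, then high bidders must be recovering their bids through their own contributions. By (2), these contributions are limited in total.

Until the end of Lemma 4, assume $V>0$ and fix $t>0$ with $R(t)<1$. Call a play *high* if $b_j>t$, and *low* otherwise. Put

$$W=P+t,\qquad u_j=\min(b_j,t),\qquad d_j=b_j-u_j,\qquad y=2t+\sum_j\mathbb Eu_j.$$

For a high play, $1/P\le1/W+t/P^2$ implies

$$\frac{Q_j}{P^2}=\frac1P-\frac{b_j}{P^2}\le\frac1W-\frac{d_j}{W^2}.$$

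So by Lemma 1, every high play satisfies

$$\mathbb E[f/W\mid Z_j]\ge1+\mathbb E[fd_j/W^2\mid Z_j].\tag{4}$$

Since $R(t)<1$, the probability $\pi_j$ that $j$ plays low is positive. Let $b_j'$ have the law of $b_j$ conditioned on a low play, and be independent of everything else. Define

$$W_j'=Q_j+t+b_j',\qquad \rho_j=\mathbb E\frac{f_{-j}}{W_j'},\qquad D=\mathbb E\frac{f\cdot(t+\sum_ju_j)}{W^2},$$

$$\Delta_j=\mathbb E\Bigl[f_{-j}\Bigl(\frac1{W_j'}-\frac1W\Bigr)\Bigr]=\mathbb E\Bigl[\mathbf 1_{\{b_j>t\}}f_{-j}\Bigl(\frac1{W_j'}-\frac1W\Bigr)\Bigr].$$

The two expressions for $\Delta_j$ agree because $b_j$ and $b_j'$ have the same law given a low play. On a high play, $W_j'\le W$.

**Lemma 2.** *For every $j$ we have $\rho_j<1$ and*

$$\mathbb E[fd_j/W^2]\le\pi_j(1-\rho_j),\tag{5}$$

$$1-\rho_j\le\mathbb E[m_j/W\mid Z_j]\quad\text{for every high play } Z_j.\tag{6}$$

*Moreover, $\sum_j\Delta_j\le D<1$.*

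*Proof.* Since $f\ge f_{-j}$, the mean of $f/W$ given a low play of $j$ is at least $\rho_j$. With (4), this gives

$$1>R(t)\ge\pi_j\rho_j+(1-\pi_j)+\mathbb E[fd_j/W^2].$$

Both (5) and $\rho_j<1$ follow.

For a high play, subtract $\rho_j=\mathbb E[f_{-j}/W_j'\mid Z_j]$ from (4) and rearrange:

$$0<1-\rho_j\le\mathbb E\Bigl[\frac{m_j}{W}-\frac{fd_j}{W^2}-f_{-j}\Bigl(\frac1{W_j'}-\frac1W\Bigr)\Bigm|Z_j\Bigr].$$

Dropping the two subtracted terms gives (6). Integrating over high plays, summing over $j$, and using (2) gives

$$\sum_j\Delta_j\le\mathbb E\frac fW-\mathbb E\frac{f\sum_jd_j}{W^2}=D\le R(t)<1.\qquad\square$$

The next two lemmas show that $R$ has slope $O(1/y)$ at $t$, and that a bid of $y$ buys a constant share.

**Lemma 3.** *Let $\kappa=-R'(t)=\mathbb E[f/W^2]$. Then $\kappa\le8/y$.*

*Proof.* Let $w=Q_j+t$. We claim that

$$\frac{u_j}{w^2}\le\frac{4u_j}{W^2}+4\cdot\mathbf 1_{\{b_j>t\}}\Bigl(\frac1{W_j'}-\frac1W\Bigr).\tag{7}$$

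For a low play this holds because $W\le2w$. For a high play, put $v=w+t$. Then $2t\le v\le2w$ and $W_j'\le v\le W$. Hence $t/w^2\le4t/v^2$, and

$$\frac t{v^2}-\frac t{W^2}\le\frac{2t}v\Bigl(\frac1v-\frac1W\Bigr)\le\frac1{W_j'}-\frac1W.$$

This proves (7).

Multiply (7) by $f_{-j}$ and take expectations. By independence, and since $w\le W$ and $u_j\le t$, the left side becomes

$$\mathbb Eu_j\cdot\mathbb E[f_{-j}/w^2]\ge\kappa\,\mathbb Eu_j-t\,\mathbb E[m_j/W^2].$$

Summing over $j$, and using (2) and Lemma 2, we get

$$\kappa\sum_j\mathbb Eu_j-t\kappa\le4(D-t\kappa)+4D.$$

Therefore $y\kappa\le8D<8$. $\square$

**Lemma 4.** *$g(y)>1/425$.*

*Proof.* Let $\lambda_j=-\ln\mathbb Ee^{-d_j/y}$, and let $J$ be an agent with the largest $\lambda_j$. We first bound the bids of the other agents, and then treat $J$. Put

$$\varphi=\frac1{W(W+y)},\qquad\Phi=\mathbb E[f\varphi]>0.$$

We use Chebyshev's association inequality: two non-increasing functions of one real random variable have non-negative covariance.

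*Step 1: a lower bound on $\Delta_j$.* Let $\xi>0$. Since $b_j'\le t$,

$$\mathbb Ee^{-\xi b_j}=\pi_j\,\mathbb Ee^{-\xi b_j'}+e^{-\xi t}\,\mathbb E[\mathbf 1_{\{b_j>t\}}e^{-\xi d_j}]\le\mathbb Ee^{-\xi b_j'}\cdot\mathbb Ee^{-\xi d_j}.$$

The function $\xi\mapsto-\ln\mathbb Ee^{-\xi d_j}$ is concave, non-decreasing, and zero at $0$. It is therefore at least $\lambda_j\min(1,\xi y)\ge\lambda_j(1-e^{-\xi y})$. Using $1/x-1\ge-\ln x$, we obtain

$$\mathbb Ee^{-\xi b_j'}-\mathbb Ee^{-\xi b_j}\ge\lambda_j(1-e^{-\xi y})\,\mathbb Ee^{-\xi b_j}.$$

Multiply by $f_{-j}e^{-\xi(Q_j+t)}$, integrate over $\xi\in(0,\infty)$, and average over the other agents' plays. Since $1/W-1/(W+y)=y\varphi$, the result is

$$\Delta_j\ge\lambda_j\,y\,\mathbb E[f_{-j}\varphi]=\lambda_j\,y\,(\Phi-\mathbb E[m_j\varphi]).$$

By (2), $\sum_j\lambda_j\mathbb E[m_j\varphi]\le\lambda_J\Phi$. Hence

$$\sum_j\Delta_j\ge y\Phi\sum_{j\ne J}\lambda_j.\tag{8}$$

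*Step 2: an upper bound on $D$.* The ratio $(t+\sum_ju_j)/W$ is at most $1$, so adding $y$ to its numerator and denominator cannot decrease it. Thus

$$D\le\mathbb E\Bigl[f\varphi\cdot\Bigl(t+y+\sum_ju_j\Bigr)\Bigr].$$

With the other plays fixed, $u_j$ is non-decreasing in $b_j$ and $\varphi$ is decreasing in $b_j$. So

$$\mathbb E[f\varphi u_j]\le t\,\mathbb E[m_j\varphi]+\mathbb E[f_{-j}\varphi u_j]\le t\,\mathbb E[m_j\varphi]+\Phi\,\mathbb Eu_j.$$

Summing gives $D\le(t+y+t+\sum_j\mathbb Eu_j)\Phi=2y\Phi$. With (8) and Lemma 2, it follows that $\sum_{j\ne J}\lambda_j\le2$.

*Step 3: the agents other than $J$.* Both $u_j$ and $d_j$ are non-decreasing in $b_j$. By Chebyshev's and Jensen's inequalities, $\mathbb Ee^{-b_j/y}\ge\exp(-\mathbb Eu_j/y-\lambda_j)$. By independence and the definition of $y$,

$$a:=\mathbb E\frac{y}{y+t+Q_J}\ge\mathbb Ee^{-(t+Q_J)/y}\ge e^{-3}.$$

*Step 4: agent $J$.* Consider a high play $Z_J$. By (6) and (2), $f(S_J)\,\mathbb E[1/W\mid Z_J]\ge1-\rho_J$. Since $f\ge f(S_J)$,

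$$\mathbb E[fd_J/W^2\mid Z_J]\ge f(S_J)\,d_J\,\bigl(\mathbb E[1/W\mid Z_J]\bigr)^2\ge(1-\rho_J)\,\mathbb E[d_J/W\mid Z_J].$$

On low plays $d_J=0$. Taking expectations and comparing with (5) therefore gives $\pi_J\ge\mathbb E[d_J/W]$. Next, since $y\ge t$,

$$a-g(y)=\mathbb E\frac{y\,(b_J-t)}{(y+t+Q_J)(y+P)}\le\mathbb E\frac{d_J}W\le\pi_J.$$

Counting only the low plays of $J$ shows that $g(y)\ge\pi_Ja$. Hence $g(y)\ge a(a-g(y))$, and

$$g(y)\ge\frac{a^2}{1+a}\ge\frac1{e^6+e^3}>\frac1{425}.\qquad\square$$

**Lemma 5.** *If $\Pr(P=0)<1/500$, there is a number $s$ with $0<s\le V/499$ such that $g(s)=1/500$ and*

$$R(t)\ge1-8t/s\qquad\text{for all }t>0.$$

*Proof.* Here $V\ge\mathbb EP>0$. The function $g$ increases continuously from $\Pr(P=0)$ to $1$, so some $s>0$ has $g(s)=1/500$. Jensen's inequality gives $g(s)\ge s/(s+V)$, so $s\le V/499$.

Suppose $R(t)<1$. Lemma 4 shows that the corresponding $y$ exceeds $s$. Lemma 3 then gives $-R'(t)\le8/s$. Also $y\le(n+2)t$, so $t>s/(n+2)$.

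Thus $R\ge1$ near zero, and $R$ has slope at least $-8/s$ wherever it is below $1$. Integrating proves the bound. $\square$

### 1.4.3 Comparison with the Best Contract

**Theorem 1.** *Fix an environment as in Definition 1, with $f$ monotone and submodular. Let $k\ge1$ and $0<\delta<1$. Consider an informed contract of value $V^*$ and budget $kB$, in which no single bonus exceeds $(1-\delta)B$. Every equilibrium of the one-sided pool with prize $B$ has value*

$$V\ge\frac{\delta^2}{10^5\,k}\,V^*.$$

*In particular, the pool with prize $2B$ is within a factor $4\cdot10^5$ of every informed contract with budget $B$.*

*Proof.* Take $B=1$. We may assume that all bonuses are positive. Indeed, raising the zero bonuses to $\epsilon$ preserves (1), and we can then let $\epsilon\to0$.

Draw a type profile $\theta'$, with the contract's bonuses $\alpha_i$ and tasks $T$. Write $c_i=c_i(\theta_i',T_i)$ and $U_i=U_i(\theta_i')$. Independently, draw equilibrium plays $Z_1,\dots,Z_n$ of the pool. The symbols $S,P,Q_i,m_i$ refer to this second draw, and $\mathbb E_0$ averages over it alone.

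Type $\theta_i'$ could perform $T_i$ and bid any $t>0$ in the pool. Therefore

$$t\,\mathbb E_0\frac{f(T_i\cup S_{-i})}{t+Q_i}-t-c_i\le U_i.\tag{9}$$

Let $I$ be the random set of agents with $\alpha_i\le1/2000$. By submodularity,

$$V^*\le\mathbb Ef(T_I)+\mathbb E\sum_{i\notin I}f(T_i).\tag{10}$$

*Large bonuses.* Take any $t>2V/\delta$. Jensen's inequality and $\mathbb EP\le V$ give $\mathbb E_0[t/(t+Q_i)]\ge1-\delta/2$. So (9) implies

$$(1-\delta/2)f(T_i)-c_i\le t+U_i.$$

By (1) and (2), $\mathbb E[c_i\mid\theta']\le(1-\delta)\,\mathbb E[f(T_i)\mid\theta']$. At most $2000k$ agents lie outside $I$. Sum over them, take expectations, use $\sum_i\mathbb EU_i\le V$, and let $t\downarrow2V/\delta$. This yields

$$\mathbb E\sum_{i\notin I}f(T_i)\le\frac2\delta\Bigl(\frac{4000k}\delta+1\Bigr)V\le\frac{8002\,k}{\delta^2}V.\tag{11}$$

*Small bonuses.* We show that

$$\mathbb Ef(T_I)\le41000\,kV+V^*/2.\tag{12}$$

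First suppose $\Pr(P=0)\ge1/500$. Letting $t\downarrow0$ in (9) gives

$$\mathbb E_0[\mathbf 1_{\{P=0\}}f(T_i\mid S)]\le U_i+c_i.$$

Sum over $I$ and take expectations. By (1)–(3) and the independence of the two draws,

$$\tfrac1{500}\,\mathbb Ef(T_I)-V\le V+\tfrac1{2000}V^*.$$

This implies (12).

Otherwise, take $s$ from Lemma 5. Let $\omega=s/(s+P)$, so that $\mathbb E_0\,\omega=1/500$. For each $i$, draw a fresh equilibrium play $\hat Z_i$ of type $\theta_i'$, with bid $\hat b_i$. For $i\in I$, we apply (9) with the bid

$$t_i=\min(\hat b_i,s)+2000\,\alpha_is\le2s.$$

By (3) and $Q_i\le P$, the expectation in (9) is at least

$$R(t_i)-\mathbb E_0\frac{m_i}P+\mathbb E_0\frac{f(T_i\mid S)}{2s+P}.$$

We also have $sU_i/t_i\le s\,\eta_i(\hat Z_i)+U_i$. If $\hat b_i\le s$, this follows from $t_i\ge\hat b_i$ and part 4 of Lemma 1. If $\hat b_i>s$, it follows from $t_i\ge s$.

Multiplying (9) by $s/t_i$ and applying Lemma 5 now gives

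$$\tfrac12\,\mathbb E_0[\omega f(T_i\mid S)]\le8t_i+s\,\mathbb E_0\frac{m_i}P+s\,\eta_i(\hat Z_i)+U_i+\frac{c_i}{2000\,\alpha_i}.$$

Sum over $i\in I$ and take expectations. By (3) and independence, the left side is at least $\frac1{1000}\mathbb Ef(T_I)-\frac12V$. The terms on the right are bounded as follows.

- The terms $8t_i$ and $U_i$ total at most $8\,\mathbb EP+16000ks+\sum_i\mathbb EU_i\le8V+16000ks$.
- Each of $\sum_i\mathbb E[m_i/P]$ and $\sum_i\mathbb E\eta_i$ is at most $\mathbb E[f/P]\le2$. So the corresponding terms total at most $4s$.
- The cost terms total at most $V^*/2000$, by (1) and (2).

Since $s\le V/499$ and $k\ge1$, we conclude that $\frac1{1000}\mathbb Ef(T_I)\le41kV+\frac1{2000}V^*$. This is (12).

Combining (10)–(12) gives $V^*\le98004\,kV/\delta^2$. The last sentence of the theorem is the case $k=1$, $\delta=1/2$, applied with prize $2B$. $\square$

The contract literature usually measures the principal's *profit*, which is $\mathbb EY$ minus her expected net payments.

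**Corollary 1.** *In the same environments, every equilibrium of the pool with prize $3/4$ earns a constant fraction of the profit of every informed contract that has budget $1$ and no bonus above $1/2$.*

*Proof.* The pool's profit is at least $V/4$, and the contract's profit is at most $V^*$. Apply Theorem 1 with $k=4/3$ and $\delta=1/3$. $\square$

**Remark 1.** Some dependence on $\delta$ is necessary for the pool. Let $B=1$. Agent 1 can raise $f$ from $0$ to $1$ at cost $c=1-\delta\ge1/4$, and agent 2 is a speculator. A bonus of $c$ gives $V^*=1$.

Suppose the speculator bids $q=(1-\sqrt c)^2$. Agent 1 is then indifferent between staying out and working with the bid $\sqrt q-q$. The speculator's bid is optimal if agent 1 works with probability $c^{-1/2}-1$. This is an equilibrium of value $\Theta(\delta)$.

**Remark 2.** If the principal knows $f_0$, she can run the pool on $Y-f_0$. The same proof then compares the improvements $V-f_0$ and $V^*-f_0$.

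## 1.5 Extensions: Accurate Forecasts and Lower Bounds

### 1.5.1 A Sealed Market Without Short Sales

Theorem 1 holds however small $V^*$ is, but its constant is poor and it says nothing about forecasting. A second mechanism improves on both points. Its drawback is that the subsidy it needs grows as the attainable improvement shrinks.

**Definition 5.** *In the* sealed market with parameter $M$, *each agent submits an order $x_i\ge0$. The* price *is $p=\sum_ix_i$. With $p_{-i}=p-x_i$, agent $i$ receives*

$$M\bigl[(Y-p_{-i})^2-(Y-p)^2\bigr]=M\bigl[2x_i(Y-p_{-i})-x_i^2\bigr].$$

**Theorem 2.** *The sealed market is aligned and has subsidy $M$. In every environment as in Definition 1, with $f$ monotone and submodular, it has an equilibrium. Every equilibrium, with plays $Z_i=(\theta_i,S_i,x_i)$, has the following properties.*

1. *$\mathbb E[Y-p\mid Z_i]=0$ for each $i$. Consequently $\mathbb E(Y-p)^2\le\mathbb E(Y-F)^2$ for every forecast $F=\sum_iF_i(Z_i)$ with bounded terms. This includes each agent's own forecast and every fixed weighted average of these forecasts.*
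2. *For every informed contract with budget $B$ and value $V^*=f_0+G$,*

$$V-f_0\ge\frac12\Bigl(G-\sqrt{BG/M}\Bigr).$$

*If $f-f_0$ is additive, the factor $\frac12$ can be omitted.*

Thus, for $G>0$, a subsidy of $B/(4\epsilon^2G)$ secures a fraction $\frac12-\epsilon$ of the contract's improvement, for every $n$.

*Proof.* Each payment has slope $2Mx_i\ge0$ in $Y$. The payments total

$$M\Bigl[2p(Y-p)+\sum_ix_i^2\Bigr]\le M(2pY-p^2)\le M.$$

Given the other strategies, let $e_i(T_i)=\mathbb E[f(T_i\cup S_{-i})-p_{-i}]$, which is at most $1$. An agent who performs $T_i$ has the unique best order $e_i(T_i)_+$, and it earns her $M(e_i(T_i)_+)^2$. We may therefore restrict orders to $[0,1]$. Glicksberg's theorem, stated in Appendix A, then gives an equilibrium.

*Part 1.* Let $h_i=\mathbb E[Y-p\mid Z_i]=e_i(S_i)-x_i$. Then $h_i\le0$, with equality when $x_i>0$. Put $r=\mathbb E[p-Y]\ge0$, and suppose $r>0$.

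Since $\mathbb Eh_i=-r$, each agent has plays with $h_i\le-r$, and these plays have $x_i=0$. By monotonicity,

$$\mathbb E[f_{-i}-p_{-i}]\le-r=\mathbb E[f-p].$$

That is, $\mathbb Ex_i\le\mathbb Em_i$. Summing and using (2) gives $\mathbb Ep\le V$, which contradicts $r>0$.

So $r=0$, and every $h_i$ vanishes. It follows that $Y-p$ is orthogonal to $p-F$. Hence $\mathbb E(Y-F)^2=\mathbb E(Y-p)^2+\mathbb E(p-F)^2$.

*Part 2.* Draw $(\theta',T)$ independently of $S$, as before. Let $\hat x_i$ be an equilibrium order of type $\theta_i'$. Her utility is at most $M\hat x_i^2$ and at least $M(e_i(T_i)_+)^2-c_i$. Therefore

$$e_i(T_i)\le\hat x_i+\sqrt{c_i/M}.$$

By part 1, $\mathbb Ep_{-i}=V-\mathbb E\hat x_i$. Taking expectations gives

$$\mathbb Ef(T_i\cup S_{-i})-V\le\mathbb E\sqrt{c_i/M}.\tag{13}$$

By (1), (2), and the inequalities of Jensen and Cauchy–Schwarz,

$$\sum_i\mathbb E[\sqrt{c_i}\mid\theta']\le\sum_i\sqrt{\alpha_i\,\mathbb E[f(T)-f(T_{-i})\mid\theta']}\le\sqrt{B\,\mathbb E[f(T)-f_0\mid\theta']}.$$

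So the right sides of (13) total at most $\sqrt{BG/M}$. By (2) and (3), the left sides total at least $(V^*-V)-(V-f_0)$. If $f-f_0$ is additive, they total exactly $V^*-V$. Rearranging proves both claims. $\square$

### 1.5.2 Lower Bounds for Sealed Mechanisms

Both mechanisms screen out idle agents by charging for a stake. If agents cannot lose money, a linear overpayment like that of [22] returns. It occurs in equilibrium, and even when the principal knows the environment.

For $0<\gamma\le1/2$, define the environment $\mathcal E_\gamma$ as follows. The outcome is binary and each agent has one task. We set $f(\emptyset)=\gamma$, and $f(S)=1$ for every other $S$. Each agent is independently *capable* with probability $1/n$. Her task costs $B/4$ if she is capable and is infeasible otherwise. Doing nothing is free.

An informed contract can offer $B/2$ to one capable agent, if there is one. Its improvement is $G\ge(1-\gamma)(1-1/e)$.

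**Theorem 3.** *In $\mathcal E_\gamma$, consider a sealed mechanism whose net payments are all non-negative. In any equilibrium of value $V$, its expected total payment is at least $\gamma(V-\gamma)nB/4$.*

*Proof.* Let $q_i$ be the probability that agent $i$ works, given that she is capable. Let $w_i$ be the payment she would receive on success, averaged over the equilibrium messages given that she is capable.

A capable agent could keep her messages and never work. She would save $q_iB/4$. Since payments are non-negative, she would lose at most $w_i$. Hence $w_i\ge q_iB/4$.

Either type of agent $i$ could send the capable type's messages and do nothing. Success has probability at least $\gamma$ whatever the others do, so this earns at least $\gamma w_i$. The expected total payment is therefore at least $\gamma(B/4)\sum_iq_i$. Finally, a union bound gives $V\le\gamma+\sum_iq_i/n$. $\square$

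**Remark 3.** For $\gamma=1/10$, Theorem 2 guarantees $V\ge1/4$ with subsidy $4B$. A mechanism with non-negative payments needs at least $3nB/800$ to reach that value. For $n\ge16$ and $\gamma=2/\sqrt n$, such a mechanism with subsidy $B$ has $V\le4/\sqrt n$. By Theorem 1, the pool with the same subsidy has $V=\Omega(1)$.

Our last result applies to every sealed mechanism that has an equilibrium whenever $Y$ is a coin flip of known bias that nobody can influence. This includes all mechanisms with finitely many messages. A set function is *fractionally subadditive* if it is a maximum of non-negative additive functions.

**Theorem 4.** *Fix such a mechanism, with any subsidy, and any $B>0$.*

1. *There is a submodular environment with $f_0=0$ in which a contract with budget $B$ has value $1$, while the mechanism has an equilibrium of value $1/2$.*
2. *If $n\ge3$ and $f$ may be fractionally subadditive, the same holds with $1/(n-1)$ in place of $1/2$.*

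*Proof.* In each case the outcome is binary and costs are commonly known. We give a profile of free task sets at which no single agent can change $f$. Combining it with equilibrium messages for the resulting coin flip yields an equilibrium of the mechanism. Let $\epsilon>0$ be small.

For part 1, agent 1 chooses between $\{a\}$ at cost $0$ and $\{b\}$ at cost $\epsilon$. Agent 2 chooses between $\emptyset$ at cost $0$ and $\{a'\}$ at cost $\epsilon$. Any other agents have no tasks. The function $f$ awards $1/2$ if $a$ or $a'$ is performed, and another $1/2$ if $b$ is performed. At the profile $(\{a\},\emptyset)$ we have $f=1/2$, and no unilateral change alters this. Bonuses of $2\epsilon$ for agents 1 and 2 support the profile $(\{b\},\{a'\})$, which has value $1$.

For part 2, agent 1 always performs a task $a$, at no cost. Each other agent has one optional task of cost $\epsilon$. Let

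$$f(S)=\frac{\max(\mathbf 1_{\{a\in S\}},\,|S\setminus\{a\}|)}{n-1}.$$

At $S=\{a\}$, no single agent can change $f$. Bonuses of $(n-1)\epsilon$ support the profile in which everyone works. $\square$

## 1.6 Discussion

Alignment was introduced to keep prediction mechanisms from doing harm. We have shown that, for submodular projects and independent types, an aligned mechanism can also do the work of a bonus scheme, up to a constant factor. The agents' bets replace the information that a contract designer would need.

The results suggest three lessons for an organization that considers such a mechanism.

- Open entry is compatible with a fixed subsidy when the aim is effort. Our bounds hold with any number of speculators.
- Stakes should be sold. A scheme under which nobody can lose may have to pay every agent who claims to be useful.
- A single sealed round without short sales can provide both incentives and a forecast. The forecast already accounts for the actions that the market induces.

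Several limits remain. The constant in Theorem 1 is too large to guide practice, and we have not tried to optimize it. The guarantees are fractions of a benchmark, so they do not show that every equilibrium improves on running no mechanism. The proofs also rely on independent types, and on actions being chosen before bets are disclosed. We leave open the best constant for the pool, and whether similar guarantees hold with correlated types or public sequential trading.

## Appendix A

### A.1 Omitted Proofs

Glicksberg's theorem [26] states that a game with finitely many players, non-empty compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium. We apply it by treating each type as a player who chooses a feasible task set and a message. The pool is discontinuous at $P=0$, so we use a limiting argument in the spirit of [20].

*Proof of Proposition 1.* Take $B=1$ and restrict bids to $[0,1]$. For $\epsilon>0$, replace the share $b_i/P$ by $b_i/(P+\epsilon)$. The modified game is continuous, so it has an equilibrium $\sigma^\epsilon$, with utilities $U_i^\epsilon(\theta_i)$. Along some sequence $\epsilon\to0$, the strategy of every type converges weakly. Call the limit profile $\sigma$.

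Let $U_i(\theta_i)$ be the utility under $\sigma$ in the original pool. Let $\bar U_i(\theta_i)$ be the supremum of this type's utility against $\sigma_{-i}$, over feasible task sets and bids in $(0,1]$. A zero bid does no better than the limit of small positive bids, and a bid above $1$ is worse than a zero bid. So $\bar U_i$ bounds the utility of every deviation, and $\bar U_i\ge U_i$.

For a fixed positive bid, the share is continuous in the other bids and converges uniformly as $\epsilon\to0$. Therefore $\liminf U_i^\epsilon\ge\bar U_i$. In the modified game, the expected utilities total at most $\mathbb E[f-P-\sum_ic_i]$, and this quantity is continuous under weak convergence. Writing $\zeta=\mathbb E_\sigma[f\,\mathbf 1_{\{P=0\}}]$, we get

$$\sum_i\mathbb E\bar U_i\le\mathbb E_\sigma\Bigl[f-P-\sum_ic_i\Bigr]=\sum_i\mathbb EU_i+\zeta.$$

On the other hand, an agent who replaces her zero bids by vanishing positive bids gains $\zeta$ in the limit. So $\mathbb E\bar U_i\ge\mathbb EU_i+\zeta$ for each $i$.

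It follows that $n\zeta\le\zeta$. Since $n\ge2$, we have $\zeta=0$. Hence $\bar U_i=U_i$ for every type of positive probability, and $\sigma$ is an equilibrium. $\square$
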